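# Marginal values at a random singular point: a sharp threshold for the second-order constraint qualification

Claude

*Autonomous unpublished manuscript*

Rockafellar's second-order constraint qualification can guarantee Lipschitz continuity of the optimal value even when all constraint gradients vanish at the solution. We determine how many such constraints it typically tolerates. Consider $m$ equations in $n$ variables whose gradients vanish at a feasible point and whose Hessians there are independent matrices from the Gaussian orthogonal ensemble. If $n-m\ge(1+\varepsilon)\sqrt{n\log_3 n}$, the qualification holds with probability tending to 1 as $n\to\infty$. If $n-m\le(1-\varepsilon)\sqrt{n\log_3 n}$, then with probability tending to 1 Lipschitz continuity itself fails, for some convex polynomial objective having the point as its unique minimizer. In this model the qualification is therefore asymptotically exact. The usual condition that the Morse index be at least the corank cannot hold beyond $m=n/2$.

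*Key words:* Marginal values, second-order constraint qualification, abnormal points, random quadratic mappings, sharp threshold.

## 1. Introduction

Given functions $f_0,f_1,\dots,f_m$ of class $C^2$ on $\mathbb R^n$, put $f=(f_1,\dots,f_m)$ and associate with each $u\in\mathbb R^m$ the problem

$$(P_u)\qquad\text{minimize } f_0(x)\quad\text{subject to } f(x)+u=0 .$$

Its optimal value is denoted by $p(u)$ and its set of optimal solutions by $X(u)$. The family is *inf-bounded* if the sets $\{x\mid f_0(x)\le a,\ |f(x)|\le a\}$ are bounded for all real $a$.

First-order theory shows that $p$ is locally Lipschitz when the constraint gradients are independent at the solutions. Rockafellar [13] found that curvature can take the place of independence. Let $\mathcal M(x)$ consist of all limits of the subspaces $\ker\nabla f(x^j)$ along sequences $x^j\to x$. For $x$ feasible in $(P_u)$, let

$$K_0^2(u,x)=\Big\{y\ \Big|\ \sum y_i\nabla f_i(x)=0,\ \ \sum y_i\nabla^2f_i(x)\succeq0\text{ on some }M\in\mathcal M(x)\Big\}.\tag{1.1}$$

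**Theorem 1** (Rockafellar [13, Corollary to Theorem 6]). *Assume inf-boundedness and $p(u)<\infty$. If $K_0^2(u,x)=\{0\}$ at all $x\in X(u)$, then $p$ is Lipschitz continuous near $u$.*

We ask how many degenerate constraints this qualification can typically carry, and whether it gives out before the Lipschitz property does. We take the case where first derivatives say nothing:

$$f_i(0)=0,\qquad \nabla f_i(0)=0,\qquad \nabla^2f_i(0)=A_i\qquad(i=1,\dots,m).\tag{1.2}$$

The $A_i$ are drawn independently from the Gaussian orthogonal ensemble (GOE). Thus they are symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it. "With high probability" means with probability tending to 1 as $n\to\infty$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $A_1,\dots,A_m$ be independent GOE matrices of order $n$, where $m=m(n)\ge1$.*

(a) *Suppose $n-m\ge(1+\varepsilon)\sqrt{n\log_3n}$. Then with high probability every $C^2$ system satisfying (1.2) has $K_0^2(0,0)=\{0\}$. Consequently $p$ is Lipschitz continuous near $0$ for every $C^2$ objective such that inf-boundedness holds and $X(0)=\{0\}$.*

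(b) *Suppose $n-m\le(1-\varepsilon)\sqrt{n\log_3n}$. Then with high probability there is a convex polynomial $f_0$ such that, for every $C^2$ system satisfying (1.2), inf-boundedness holds and $X(0)=\{0\}$, but $p$ is not Lipschitz continuous on any neighborhood of $0$. In particular $K_0^2(0,0)\ne\{0\}$.*

**Corollary.** *The mapping $Q(x)=(\tfrac12x\cdot A_1x,\dots,\tfrac12x\cdot A_mx)$ is, with high probability, open in case* (a) *and not open in case* (b).

Much of the later theory of abnormal points rests on the Morse index; see Agrachev and Sarychev [2] and Arutyunov [3]. The standard hypothesis for openness is that every nonzero abnormal multiplier gives a Hessian whose index on $\ker\nabla f$ is at least the corank. Under (1.2) this requires both $A_1$ and $-A_1$ to have $m$ negative eigenvalues, so that $m\le n/2$. By Theorem 2, keeping track of the subspaces in $\mathcal M$, and not merely of their dimension, typically admits almost twice as many constraints. The sensitivity theory of Arutyunov and Izmailov [4] is complementary. It estimates the change in optimal value from the base parameter, whereas we compare arbitrary nearby parameters.

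The closest probabilistic work is that of Montanari and Subag [10]. To solve a random homogeneous polynomial system by Hessian descent, they prove a uniform negative curvature bound for the sum of squares of the equations when $n-m$ is a sufficiently large multiple of $\sqrt{n\log n}$. The order of magnitude in (a) is to be expected from their work, and the idea of treating the Hessian on the kernel of the Jacobian as a smaller GOE matrix comes from that line of research. The contributions here are the exact constant and the converse (b).

The constant arises as follows. Put $k=n-m$. A GOE matrix of order $k$ is positive definite with probability $3^{-(1+o(1))k^2/4}$ (Dean and Majumdar [7]). We shall find that the kernel of $\nabla Q(z)$ loses its memory when the unit vector $z$ moves by about $n^{-1/4}$. There are thus about $n^{n/4}$ essentially different kernels, and the two quantities balance when $k^2=n\log_3n$.

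Section 2 reduces Theorem 2 to two statements about the matrices $A_i$. Section 3 supplies the Gaussian estimates, chiefly on the angles between two correlated kernels. The two statements are then proved in Sections 4 and 5.

Part (a) remains true if some equations are replaced by inequalities, since $K_0^2(0,0)$ can then only shrink. Part (b) is proved for equations only, and we do not determine the width of the transition.

## 2. Limit subspaces and definite folds

Write $A(y)=\sum y_iA_i$, and let $J(z)=\nabla Q(z)$ be the matrix with rows $(A_iz)^T$. For $m<n$, consider the condition

$$\text{(C)}\qquad\begin{array}{l}\text{there are no unit vectors } y,z \text{ and subspace } M\subset\ker J(z)\\ \text{of dimension } n-m \text{ such that } A(y)\succeq0 \text{ on } M.\end{array}$$

For any $m$, call a pair of unit vectors $(y,z)$ a *definite fold* if

$$A(y)z=0\quad\text{and}\quad A(y)\succ0\text{ on }\ker J(z).\tag{2.1}$$

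**Proposition 1.** *If* (C) *holds, then $K_0^2(0,0)=\{0\}$ for every $C^2$ system satisfying (1.2), and $Q$ is open.*

**Proof.** Let $M=\lim\ker\nabla f(x^j)$ with $x^j\to0$, so that $\dim M\ge n-m$. If infinitely many $x^j$ vanish, then $M=\mathbb R^n$. Otherwise we may assume $x^j/|x^j|\to z$. Then $\nabla f(x^j)/|x^j|\to J(z)$, and so $M\subset\ker J(z)$. In either case $M$ contains an $(n-m)$-dimensional subspace of some $\ker J(z)$ with $|z|=1$, and (C) gives $K_0^2(0,0)=\{0\}$.

Now let $f=Q$. For $a\neq0$ the members of $\mathcal M(a)$ lie in $\ker J(a)$, so $K_0^2(-Q(a),a)=\{0\}$ at every $a$. Theorem 1 with $f_0(x)=|x-a|^2$ yields $\operatorname{dist}^2(a,Q^{-1}(b))=O(|b-Q(a)|)$ as $b\to Q(a)$. Hence $Q$ is open. ∎

**Proposition 2.** *Let $(y,z)$ be a definite fold. Then $Q$ is not open, and*

$$f_0(x)=|x|^2-(z\cdot x)^2+|x|^4$$

*has the properties asserted in Theorem* 2(b).

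**Proof.** We have $Q(z)\ne0$, for otherwise $z\in\ker J(z)$, contrary to (2.1). We claim that

$$\text{no sequences } x^j\to z,\ t_j>0 \text{ satisfy } Q(x^j)=Q(z)-t_jy.\tag{2.2}$$

Indeed, with $w^j=x^j-z\neq0$ the equation reads $J(z)w^j+Q(w^j)=-t_jy$. Its inner product with $y$ gives $\frac12w^j\cdot A(y)w^j=-t_j$. Hence $J(z)w^j=O(|w^j|^2)$. A cluster point $w$ of $w^j/|w^j|$ then lies in $\ker J(z)$ and has $w\cdot A(y)w\le0$, which is impossible. This proves (2.2), and shows that $Q$ is not open at $z$.

The function $f_0$ is convex and coercive, and is positive except at $0$. Thus inf-boundedness holds and $X(0)=\{0\}$. Suppose $p$ has Lipschitz constant $\ell$ near $0$, and fix $t>0$. Since $p(-f(\tau z))\le\tau^4$, for small $\tau>0$ there are points $x_\tau$ with

$$f(x_\tau)=f(\tau z)-\tau^2ty,\qquad f_0(x_\tau)\le\tau^4+\ell t\tau^2 .$$

Then $x_\tau\to0$ and $\operatorname{dist}(x_\tau,\mathbb Rz)=O(\tau)$. If $|x_\tau|/\tau\to\infty$ along a sequence, then $f(x_\tau)/|x_\tau|^2$ would tend both to $Q(z)$ and to $0$. So $x_\tau/\tau$ has a cluster point $x^t$, and

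$$Q(x^t)=Q(z)-ty,\qquad\operatorname{dist}^2(x^t,\mathbb Rz)\le\ell t .$$

Since $Q(z)\neq0$, the points $x^t$ remain bounded as $t\downarrow0$, and their only possible cluster points are $\pm z$. As $Q$ is even, this contradicts (2.2). Hence $p$ is not Lipschitz near $0$, and $K_0^2(0,0)\ne\{0\}$ by Theorem 1. ∎

A definite fold persists when matrices are appended to the list: extend $y$ by zeros. So does a failure of (C), as long as $m<n$: intersect $M$ with the new hyperplanes as well. Theorem 2 and its corollary will therefore follow if we establish, with high probability, condition (C) for

$$n-m=\big\lceil(1+\varepsilon)\sqrt{n\log_3n}\,\big\rceil\tag{2.3}$$

and the existence of a definite fold for

$$n-m=\big\lfloor(1-\varepsilon)\sqrt{n\log_3n}\,\big\rfloor.\tag{2.4}$$

## 3. Estimates for Gaussian matrices and their kernels

From now on $k=n-m$ is given by (2.3) or (2.4), and $n$ is large. The constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $\varepsilon$ and on a fixed small parameter $\delta$. The symbol $\tilde O(a)$ stands for $O(a\log^Cn)$. We use the standard concentration inequalities for Gaussian vectors, for the sphere, and for extreme singular values of Gaussian matrices [15].

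The space $\mathcal S$ of symmetric matrices carries the inner product $\langle A,B\rangle=\frac12\operatorname{tr}AB$, with norm $|A|$. Then $(A_1,\dots,A_m)$ is a standard Gaussian vector in $\mathbb R^m\otimes\mathcal S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For subspaces $L,L'$ with orthogonal projectors $P_L,P_{L'}$, the *cosines* are those of the principal angles between them. The sum of their squares is

$$s(L,L')=\operatorname{tr}P_LP_{L'},$$

which increases with $L$ and $L'$. We write $L\odot L'$ for the span of the matrices $ww'^T+w'w^T$ with $w\in L$, $w'\in L'$. In this notation a vector stands for the line it spans.

Call a quadratic form *admissible* on $L$ if all its eigenvalues on $L$ lie in $(0,\sqrt k\log n]$. Let $\pi_j$ be the probability that a GOE matrix of order $j$ is positive definite, and $\pi^*$ the probability that one of order $k+1$ is admissible. Put $\lambda=\frac14\log3$.

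**Proposition 3.** (a) $\log\pi_j=-(\lambda+o(1))j^2$.

(b) *Given $\lambda'<\lambda$, for all sufficiently small $\delta>0$ and large $j$ the probability that a GOE matrix of order $j$ has at most $\delta j$ eigenvalues below $-\delta\sqrt j$ is at most $e^{-\lambda'j^2}$.*

(c) $\pi^*\ge\pi_{k-1}e^{-O(k\log k)}$.

**Proof.** Let $B$ be a GOE matrix of order $j$. The spectral measure of $B/\sqrt j$ obeys a large deviation principle at speed $j^2$ with a good rate function [5]. The minimum of that function over measures on $[0,\infty)$ is $\lambda$, and (a) holds. These last two facts are due to Dean and Majumdar [7]; see [6, 8] for rigorous treatments.

The closed sets $\{\nu\mid\nu[-\delta,\infty)\ge1-\delta\}$ decrease, as $\delta\downarrow0$, to the set of probability measures on $[0,\infty)$. Because the rate function is good, its minima over them tend to $\lambda$. This gives (b).

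For (c), a Gaussian shift shows that

$$\mathbb P(B\succ tI)=\mathbb E\big[1_{B\succ0}\exp(-\tfrac t2\operatorname{tr}B-\tfrac14jt^2)\big].$$

Also $\mathbb P(\operatorname{tr}B>j^2)\le e^{-j^3/4}\le\pi_j/2$. Hence $\mathbb P(B\succ j^{-2}I)\ge\pi_j/(2e)$. Such a matrix stays positive definite when bordered by a column of norm at most $1/j$ and a corner entry exceeding 1. Thus $\pi_{j+1}\ge\pi_je^{-O(j\log j)}$.

Now let $B\succ0$ have order $k+1$ and norm exceeding $\sqrt k\log n$. Some $w$ in a fixed $\frac14$-net of the sphere, with at most $9^{k+1}$ points, satisfies $w\cdot Bw>\frac12\sqrt k\log n$. Moreover $B\succ0$ on $w^\perp$. For fixed $w$ these two events are independent, so

$$\pi_{k+1}-\pi^*\le9^{k+1}e^{-k\log^2n/16}\,\pi_k=o(\pi_{k+1}).$$

Assertion (c) follows. ∎

The next inequality is a consequence of Mehler's formula.

**Proposition 4.** *Let $V,V'$ be subspaces of a Euclidean space, with cosines $t_j<1$. Let $\Phi,\Phi'\ge0$ be functions of the projections of one standard Gaussian vector on $V,V'$ respectively, each of mean 1. Let $\xi,\xi'$ be independent, with densities $\Phi,\Phi'$ relative to the standard Gaussian measures on $V,V'$. Then*

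$$\mathbb E\,\Phi\Phi'\le\prod_j(1-t_j^2)^{-1/2}\ \mathbb E\,e^{\langle\xi,\xi'\rangle}.$$

**Proof.** In principal bases, the joint density of the two projections relative to the product of their laws is

$$\prod_j(1-t_j^2)^{-1/2}\exp\frac{2t_ja_jb_j-t_j^2(a_j^2+b_j^2)}{2(1-t_j^2)} .$$

Each exponent is at most $t_ja_jb_j$, because $2t_ja_jb_j\le a_j^2+b_j^2$. The sum of the terms $t_ja_jb_j$ is the inner product of the two vectors. ∎

Let $z,z'$ be unit vectors with $\rho=z\cdot z'\in(-1,1)$. Write $\Pi=\operatorname{span}(z,z')$ and $H=\Pi^\perp$. The blocks

$$P_\Pi A_iP_\Pi,\qquad P_HA_iP_\Pi,\qquad P_HA_iP_H\tag{3.1}$$

are independent, and $J(z),J(z')$ involve only the first two. The vectors $P_HA_iz$ and $P_HA_iz'$ are standard Gaussian in $H$, with correlation $\rho$ in each coordinate. This leads to the setting of our main estimate.

**Proposition 5.** *Let $\kappa\in\{k-2,k+3\}$ and $d=n-2-\kappa$. Consider two $d\times(n-2)$ matrices whose corresponding entries form independent pairs of standard Gaussian variables with correlation $\rho\in(-1,1)$. Let $c_1,\dots,c_\kappa$ be the cosines between their kernels, and put $S=\sum c_j^2$ and $\theta=(1-\rho^2)^{1/2}$.*

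(a) *If $\theta\le n^{-1/4-\delta}$, then outside an event of probability $e^{-ck^2\log n}$, all but at most $\delta k$ of the cosines satisfy $1-c_j^2\le n^{-\delta}$.*

(b) *If $0\le a\le n\theta^2/8$, then $\mathbb Ee^{aS}\le\exp O(a\theta^{-2}\log^2n)$.*

(c) *If $|\rho|\le n^{-1/5}$, then outside an event of probability $\exp(-n^{4/5})$,*

$$\max_jc_j=O(n^{-1/12}),\qquad S=k^2/n+\tilde O(n^{-1/12}).\tag{3.2}$$

**Proof.** We first find the density $\mathcal J$ of the pair of kernels relative to a pair of independent uniform subspaces. The linear Blaschke–Petkantschin formula [14, Theorem 7.2.1] expresses Lebesgue measure on $d$-tuples of vectors in $\mathbb R^{n-2}$, up to a constant, as the uniform measure on their span times Lebesgue measure within the span weighted by $|\det|^\kappa$. Apply it to the rows of both matrices.

The two row spaces have the cosines $c_1,\dots,c_\kappa$ and $d-\kappa$ further cosines equal to 1. Restrict the density of a pair of rows,

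$$(2\pi\theta)^{-(n-2)}\exp\big(-(|x|^2-2\rho\,x\cdot x'+|x'|^2)/2\theta^2\big),$$

to the product of the row spaces. Its total mass there is $(2\pi)^{-\kappa}\prod_j(1-\rho^2c_j^2)^{-1/2}$. After normalization, a pair of principal coordinates with cosine $c$ has variances $\theta^2/(1-\rho^2c^2)$ and correlation $\rho c$. Factoring these variances out of the determinants, and fixing the constant by the case $\rho=0$, we obtain

$$\mathcal J=\Theta\prod_{j=1}^\kappa\theta^{2\kappa}(1-\rho^2c_j^2)^{-d/2-\kappa},\qquad\Theta=\frac{\mathbb E|\det\Omega\,\det\Omega'|^\kappa}{(\mathbb E|\det\Omega|^\kappa)^2}.\tag{3.3}$$

Here $\Omega,\Omega'$ are standard Gaussian $d\times d$ matrices whose corresponding entries have correlations at most $|\rho|$ in absolute value.

For such a pair, Gaussian hypercontractivity [12] gives $\mathbb Eg(\Omega)g(\Omega')\le\|g\|_{1+|\rho|}^2$. Put $\Lambda(q)=\log\mathbb E|\det\Omega|^q$. Since $|\det\Omega|$ is a product of independent variables $\chi_1,\dots,\chi_d$,

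$$\Lambda''(q)=\tfrac14\sum_{i=1}^d(\log\Gamma)''\big(\tfrac{i+q}2\big)\le\tfrac12\log(1+d/q)+2 .$$

For $\kappa\le q\le2\kappa$ it follows that

$$(\Lambda(q)/q)'=q^{-2}\int_0^qv\Lambda''(v)\,dv\le\tfrac14\log(n/k)+O(1).$$

By hypercontractivity, $\log\Theta$ is at most $2\kappa$ times the increase of $\Lambda(q)/q$ from $q=\kappa$ to $q=(1+|\rho|)\kappa$. Therefore

$$\Theta\le(Cn/k)^{|\rho|\kappa^2/2}.\tag{3.4}$$

For independent uniform subspaces, the ordered squared sines $s_j=1-c_j^2$ have the density

$$\frac{\pi^{\kappa^2/2}\,\Gamma_\kappa(\frac{n-2}2)}{\Gamma_\kappa(\frac\kappa2)^2\,\Gamma_\kappa(\frac d2)}\prod_js_j^{(d-\kappa-1)/2}(1-s_j)^{-1/2}\prod_{i<j}|s_i-s_j|,\tag{3.5}$$

where $\Gamma_\kappa$ is the multivariate gamma function [11, Section 11.3]. By Stirling's formula the constant is at most $e^{O(k^2)}(n/k)^{\kappa^2/2}$.

Substitute $t_j=\theta^2c_j^2/s_j$. Then

$$s_j=\frac{\theta^2}{\theta^2+t_j},\quad1-\rho^2c_j^2=s_j(1+t_j),\quad|s_i-s_j|=\frac{s_is_j}{\theta^2}|t_i-t_j|,\quad\Big|\frac{ds_j}{dt_j}\Big|=\frac{s_j^2}{\theta^2}.$$

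By (3.3)–(3.5), the density of $(t_j)$ for the correlated kernels is at most

$$e^{O(k^2)}(n/k)^{\kappa^2}\prod_j(\theta^2+t_j)^{\kappa/2}t_j^{-1/2}(1+t_j)^{-d/2-\kappa}\prod_{i<j}|t_i-t_j| .$$

The scaling $t_j=k\tau_j/n$ removes the factor $(n/k)^{\kappa^2}$ exactly. Since $|\tau_i-\tau_j|\le(1+\tau_i)(1+\tau_j)$ and $d/2+\kappa\ge n/2$, the density of $(\tau_j)$ is at most $e^{O(k^2)}\prod_j\psi(\tau_j)$, where

$$\psi(\tau)=(\theta^2n/k+\tau)^{\kappa/2}\,\tau^{-1/2}(1+\tau)^\kappa(1+k\tau/n)^{-n/2}.\tag{3.6}$$

Bernoulli's inequality gives $(1+k\tau/n)^{n/4}\ge(1+\tau/8)^{2k}$, and hence

$$\int_0^\infty\tau^{-1/2}(1+\tau)^{3\kappa/2}(1+k\tau/n)^{-n/4}\,d\tau\le e^{O(k)}.\tag{3.7}$$

In case (a) we have $\theta^2n/k\le n^{-2\delta}$. The integral of $\psi$ is then at most $e^{O(k)}$ over $(0,\infty)$, and at most $e^{O(k)}n^{-\delta\kappa/2}$ over $(0,n^{-\delta})$. So the probability that more than $\delta k$ of the $\tau_j$ lie below $n^{-\delta}$ is at most $e^{O(k^2)}n^{-\delta^2k\kappa/2}$. For the other indices, $s_j\le\theta^2n/(k\tau_j)\le n^{-\delta}$. This proves (a).

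For arbitrary $\theta$, the first factor in (3.6) is at most $n^{\kappa/2}(1+\tau)^{\kappa/2}$. Also $1+t_j\ge\exp(\theta^2c_j^2/2)$. By (3.7),

$$\mathbb Ee^{n\theta^2S/8}\le\mathbb E\prod_j(1+t_j)^{n/4}\le e^{O(n\log^2n)}.$$

Jensen's inequality now yields (b).

For (c), take first independent uniform subspaces. The $c_j^2$ are distributed as the eigenvalues of $\Xi_1(\Xi^T\Xi)^{-1}\Xi_1^T$, where $\Xi$ is a standard Gaussian $(n-2)\times\kappa$ matrix and $\Xi_1$ is its top square block. Outside an event of probability $e^{-cn^{5/6}}$, the singular values of $\Xi$ are $\sqrt n+O(n^{5/12})$, while $\|\Xi_1\|=O(n^{5/12})$ and $\|\Xi_1\|_F=k+O(n^{5/12})$. These estimates imply (3.2).

For the correlated kernels, (b) gives $\mathbb P(S>\log^3n)\le e^{-n}$. Where $S\le\log^3n$, formulas (3.3) and (3.4) give $\mathcal J\le\exp\tilde O(n^{4/5})$. As $4/5<5/6$, assertion (c) follows. ∎

## 4. Validity of the second-order constraint qualification

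**Theorem 3.** *Under (2.3), condition* (C) *holds with high probability.*

**Proof.** Choose $\lambda'<\lambda$ and $\delta>0$ so that Proposition 3(b) holds with $3\delta$ in place of $\delta$, and

$$\lambda'(1+\varepsilon)^2/\log3>\tfrac14+2\delta.\tag{4.1}$$

We use two nets of pairs of unit vectors $(y,z)$. The fine net has mesh $n^{-5}$ in each variable and $e^{O(k^2)}$ points. The coarse net has mesh $n^{-\delta}$ in $y$ and $n^{-1/4-\delta}$ in $z$, and has at most

$$\exp\big((\tfrac14+2\delta+o(1))\,n\log n\big)\tag{4.2}$$

points. Assign to each fine point $(y_1,z_1)$ a coarse point $(y_2,z_2)$ within these distances. After rotating one net we may suppose that $z_1$ and $z_2$ are never parallel.

We claim that with high probability the following hold, the last two at all fine points simultaneously.

(i) $\|A(y)\|\le3n|y|$ and $\|J(z)\|\le3n|z|$ for all $y,z$.

(ii) $J(z_1)$ has rank $m$, and at most $\delta k$ of its $m$ singular values are at most $1/n$.

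(iii) There are matrices $U_1,U_2$, each with the same number $l\ge k-2-\delta k$ of orthonormal columns, those of $U_i$ lying in $z_i^\perp\cap\ker J(z_i)$, such that

$$D=U_1^TA(y_1)U_1-U_2^TA(y_2)U_2\quad\text{satisfies}\quad|D|\le kn^{-\delta/4}.$$

Assertion (i) follows from $\max_i\|A_i\|\le3\sqrt n$, which holds with high probability. For the other two it suffices to bound the probability of failure at one fine point by $e^{-ck^2\log n}$.

The matrix $J(z_1)$ is distributed as $\Xi(I+z_1z_1^T)^{1/2}$ with $\Xi$ standard Gaussian, so its singular values dominate those of $\Xi$. Let $j=\lceil\delta k\rceil$. If $\Xi$ has $j$ singular values at most $1/n$, the principal minors of order $j$ of $(\Xi\Xi^T)^{-1}$ have sum at least $n^{2j}$. One of them is then at least $n^j$. Each such minor is the reciprocal of a product of independent variables $\chi^2_{k+1},\dots,\chi^2_{k+j}$, and $\mathbb E(\chi_i^2)^{-k/4}\le1$ for $i>k$. By Markov's inequality, (ii) fails with probability at most $n^{j-jk/4}$.

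For (iii), let $H=\{z_1,z_2\}^\perp$. Apply Proposition 5(a) to the subspaces $H\cap\ker J(z_i)$, and take as columns of $U_1,U_2$ the principal vectors with $1-c_j^2\le n^{-\delta}$. Then $\|U_1-U_2\|^2\le2n^{-\delta}$. Given $J(z_1)$ and $J(z_2)$, the last blocks in (3.1) are still standard Gaussian. The matrix $D$ is their image under a linear mapping of rank at most $k^2$ and norm at most $4n^{-\delta/2}$. Hence

$$\mathbb P(|D|>kn^{-\delta/4})\le\mathbb P(\chi_{k^2}>kn^{\delta/4}/4)\le e^{-k^2\log n}.$$

This proves the claim.

Suppose now that (i)–(iii) hold and that $(y,z,M)$ violates (C). Let $(y_1,z_1)$ be a fine point within $n^{-5}$ of $(y,z)$ in each variable. Unit vectors $w\in M$ satisfy $|J(z_1)w|\le3n^{-4}$. If $w$ is also orthogonal to the right singular vectors of the small singular values in (ii), it lies within $3n^{-3}$ of $\ker J(z_1)$. Projecting such vectors onto that $k$-dimensional kernel and using (i), we get a subspace of codimension at most $\delta k$ in it on which $A(y_1)\succeq-I$.

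Thus $U_1^TA(y_1)U_1$ has at most $\delta k$ eigenvalues below $-1$. By (iii), only $o(k)$ eigenvalues of $D$ exceed $\delta\sqrt k$ in absolute value. So $U_2^TA(y_2)U_2$ has at most $\delta k+o(k)$ eigenvalues below $-1-\delta\sqrt k$. By interlacing, the restriction of $A(y_2)$ to $z_2^\perp\cap\ker J(z_2)$ has at most $3\delta(k-1)$ eigenvalues below $-3\delta\sqrt{k-1}$.

At a fixed coarse point this restriction is, given $J(z_2)$, a GOE matrix of order $k-1$. The probability that it has the property just found is at most $e^{-\lambda'(k-1)^2}$. By (4.1) and (4.2), with high probability no coarse point has it. ∎

## 5. Existence of definite folds

**Theorem 4.** *Under (2.4), a definite fold exists with high probability.*

The proof is by a weighted second moment. Two candidate folds are correlated through the traces of the $A_i$, and we introduce a weight that cancels this effect. The idea of removing a first-order correlation by weighting is borrowed from Achlioptas and Peres [1].

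For a pair of unit vectors $\alpha=(y,z)$, put

$$J_\alpha=P_{y^\perp}J(z),\qquad M_\alpha=\ker J_\alpha,\qquad L=P_{z^\perp}M_\alpha .$$

These objects are independent of $A(y)$. Almost surely $z\notin M_\alpha$ and $\dim L=k+1$. Let

$$B=P_LA(y)P_L,\qquad R=I-P_L-P_z,\qquad\beta=\frac{\operatorname{tr}B}{n-k-2}.$$

Given $J_\alpha$, the quantities $A(y)z$, $B$ and $\langle R,A(y)\rangle$ are independent. For $0<\eta\le n^{-2}$ define

$$\phi_\alpha=\frac{1\{|A(y)z|\le\eta\}}{\mathbb P(|A(y)z|\le\eta)},\qquad\omega_\alpha=\exp\big(-\beta\langle R,A(y)\rangle-\tfrac12\beta^2|R|^2\big),$$

$$\Phi_\alpha=\phi_\alpha\,\omega_\alpha\,\frac{1\{B\text{ is admissible on }L\}}{\pi^*}.\tag{5.1}$$

Then $\Phi_\alpha$ has mean 1, even conditionally on the matrices $A(v)$ with $v\perp y$. Under the probability measure $\mathbb P_\alpha=\Phi_\alpha\mathbb P$, the matrix $B$ is a GOE matrix on $L$ conditioned to be admissible, and the component of $A(y)$ along $R$ is shifted by $-\beta R$. In particular

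$$\|B\|=\tilde O(n^{1/4}),\qquad\beta=\tilde O(n^{-1/4}),\qquad\beta^2|R|^2=O(n^{1/2}\log^{7/2}n).\tag{5.2}$$

Let $\Psi_\alpha$ equal $\Phi_\alpha$ when

$$\log\omega_\alpha\le n^{1/2}\log^4n\quad\text{and}\quad P_{z^\perp}A(y)P_{z^\perp}+rJ_\alpha^TJ_\alpha\succeq r^{-1}I,\tag{5.3}$$

and let it be 0 otherwise. The $\mathbb P_\alpha$-probability of (5.3) depends on neither $\alpha$ nor $\eta$.

Under $\mathbb P_\alpha$, given $J_\alpha$ and $B$, the variable $\log\omega_\alpha$ is Gaussian with mean $\frac12\beta^2|R|^2$ and variance $\beta^2|R|^2$. So the first condition in (5.3) has probability $1-o(1)$. Almost surely $P_{z^\perp}A(y)P_{z^\perp}\succ0$ on $\ker J_\alpha$, so by Finsler's lemma the second condition holds for all large $r$. We can therefore fix $r=r(n)$, independently of $\eta$, so that

$$\mathbb E\Psi_\alpha=1-o(1).\tag{5.4}$$

All estimates below are uniform in $\eta$.

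Consider two pairs $\alpha=(y,z)$ and $\alpha'=(y',z')$, and mark the objects belonging to $\alpha'$ with primes. Assume that $\rho=z\cdot z'$ and $\sigma=y\cdot y'$ lie in $(-1,1)$. Let $\Pi,H$ be as in (3.1), and set

$$Y=\{y,y'\}^\perp,\qquad Y_0=\{v\in Y\mid P_\Pi A(v)P_\Pi=0\},$$

$$N=\{w\in H\mid w\cdot A(v)z=0\text{ for all }v\in Y_0\}.$$

Define $N'$ likewise with $z'$. Almost surely $\dim Y_0=m-5$. By the independence in (3.1), the pair $N,N'$ has the law described in Proposition 5 with $\kappa=k+3$. It is measurable for the $\sigma$-field $\mathcal F$ generated by the $A(v)$, $v\in Y$. Write $S=s(N,N')$ and

$$h=(1-\sigma^2\rho^2)^{-(n-1)/2}(1-\sigma^2)^{-1/2}.$$

**Proposition 6.** *There is a number $a=\tilde O(n^{1/2})$ such that*

$$\mathbb E\,\Psi_\alpha\Psi_{\alpha'}\le he^a/\pi_{k-1},\tag{5.5}$$

$$\mathbb E[\Psi_\alpha\Psi_{\alpha'}\mid\mathcal F]\le he^{a(1+S)}\qquad\text{if }1-\sigma^2\ge1/n.\tag{5.6}$$

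**Proof.** The cosines between $y\otimes(z\odot\mathbb R^n)$ and $y'\otimes(z'\odot\mathbb R^n)$ are $|\sigma\rho|$, repeated $n-2$ times, together with $|\sigma|$ and $|\sigma|\rho^2$. The last two come from the block on $\Pi$. Proposition 4 gives $\mathbb E\phi_\alpha\phi_{\alpha'}\le he^{\eta^2}$, and $\phi_\alpha\phi_{\alpha'}$ is independent of $\mathcal F$.

The subspace $L_0=M_\alpha\cap H$ almost surely has dimension $k-1$, and it lies in both $L$ and $N$. By (5.3) and Proposition 3(c),

$$\Psi_\alpha\le e^{\tilde O(n^{1/2})}\,\phi_\alpha\,1\{A(y)\text{ is admissible on }L_0\}/\pi_{k-1}.$$

Condition on $\mathcal F$, $J(z)$ and $J(z')$. This fixes $\phi_\alpha,\phi_{\alpha'},L_0,L_0'$, and leaves the blocks $P_HA(v)P_H$ with $v\in Y^\perp$ standard Gaussian. Each of the two admissibility events then has probability at most $\pi_{k-1}$. Discarding one of them gives (5.5).

For (5.6), apply Proposition 4 to the normalized indicators of these events, on $y\otimes(L_0\odot L_0)$ and $y'\otimes(L_0'\odot L_0')$. Admissibility implies $\langle\xi,\xi'\rangle\le Sk\log^2n$. The cosines satisfy $t_j\le|\sigma|$ and $\sum t_j^2\le S^2\le(k+3)S$. Finally,

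$$-\log(1-t_j^2)\le t_j^2\big(1-\log(1-t_j^2)\big)\le t_j^2(1+\log n).$$

So both events occur with conditional probability at most $\pi_{k-1}^2\exp(\tilde O(n^{1/2})S)$. ∎

Nearly orthogonal pairs require a finer bound.

**Proposition 7.** *Put $T=1+n\rho^2+n\sigma^2$. Uniformly for $|\rho|,|\sigma|\le n^{-1/5}$,*

$$\mathbb E\,\Psi_\alpha\Psi_{\alpha'}\le e^{o(T)}+o(1).$$

**Proof.** Introduce the $\mathcal F$-measurable subspaces

$$G=\mathbb Rz+\{w\mid w\cdot A(v)z=0\text{ for all }v\in Y\},\qquad\hat L=G\cap z^\perp,$$

and similarly $G',\hat L'$. Almost surely $\dim G=k+3$, and $L$ is a hyperplane in $\hat L$. The definition of $Y_0$ gives $P_HG\subset N$. By rotational invariance, $\hat L$ is uniformly distributed in $z^\perp$.

Let $\mathcal G\in\mathcal F$ be the event that $N,N'$ satisfy (3.2) and that $|P_{\hat L}z'|$ and $|P_{\hat L'}z|$ are at most $n^{-1/5}$. These two lengths have mean $\tilde O(n^{-1/4})$. By concentration on the sphere and Proposition 5(c), $\mathbb P(\mathcal G^c)\le e^{-cn^{3/5}}$. In the present range $h\le e^{O(n^{1/5})}$. Hence (5.6), Proposition 5(b) and the Cauchy–Schwarz inequality show that $\mathcal G^c$ contributes $o(1)$. It remains to prove

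$$\mathbb E[\Phi_\alpha\Phi_{\alpha'}\mid\mathcal F]\le e^{o(T)}\quad\text{on }\mathcal G.\tag{5.7}$$

We begin with the geometry on $\mathcal G$. First,

$$|P_Gz'|,\ |P_{G'}z|\le2n^{-1/5}.\tag{5.8}$$

Since $P_HG\subset N$ and $P_HG'\subset N'$,

$$P_GP_{G'}=P_GP_NP_{N'}P_{G'}+P_GP_\Pi P_{G'}.$$

The last term has Frobenius norm $O(n^{-1/5})$, by (5.8) and the identity $(1-\rho^2)P_\Pi=zz^T+z'z'^T-\rho(zz'^T+z'z^T)$. Therefore

$$\|P_GP_{G'}\|=O(n^{-1/12}),\qquad s(G,G')\le k^2/n+\tilde O(n^{-1/12}).\tag{5.9}$$

Whichever hyperplanes $L\subset\hat L$ and $L'\subset\hat L'$ occur, their intersections with $H$ have codimension at most 4 in $N$ and $N'$. Removing one dimension lowers $s$ by at most $\|P_NP_{N'}\|^2$. With (3.2) and (5.9) this gives

$$s(L,L')=k^2/n+\tilde O(n^{-1/12}).\tag{5.10}$$

Now condition on $\mathcal F$. Choose unit vectors $\bar y\perp y$ and $\bar y'\perp y'$ in the plane $Y^\perp$, so that $|\bar y\cdot\bar y'|=|\sigma|$. The function $\Phi_\alpha$ depends only on the projection of the remaining Gaussian vector on

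$$V=(y\otimes\mathcal E)\oplus(\bar y\otimes\mathcal D),\qquad\mathcal E=(z\odot\mathbb R^n)+(G\odot G)+\mathbb RI,\qquad\mathcal D=z\odot G\subset\mathcal E .$$

Regard matrices as elements of $\mathbb R^n\otimes\mathbb R^n$, and let $P_*$ be the projector onto the line spanned by the matrix $I-P_G$. Then

$$P_{\mathcal E}\preceq P_z\otimes I+I\otimes P_z+P_G\otimes P_G+P_*,\qquad P_{\mathcal D}\preceq P_z\otimes P_G+P_G\otimes P_z,\tag{5.11}$$

because the projectors in each sum commute. Taking traces of products term by term, and using (5.8) and (5.9), we find

$$s(\mathcal E,\mathcal E')=O\big(n\rho^2+1+kn^{-2/5}+s(G,G')^2\big)=O(n^{3/5}),$$

$$s(\mathcal E,\mathcal D'),\ s(\mathcal D,\mathcal E')=O(k\rho^2)+\tilde O(n^{-2/5}).$$

Moreover, in (5.11) every product of a term for $\mathcal E$ with a term for $\mathcal D'$ has operator norm $O(n^{-1/5})$, and likewise for $\mathcal D$ and $\mathcal E'$. The pairs $(\mathcal E,\mathcal E')$ and $(\mathcal D,\mathcal D')$ enter $P_VP_{V'}$ with a factor $\pm\sigma$. Consequently

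$$s(V,V')=o(T),\qquad\|P_VP_{V'}\|=o(1).\tag{5.12}$$

By Proposition 4, inequality (5.7) will follow from $\mathbb Ee^{\langle\xi,\xi'\rangle}\le e^{o(T)}$, where $\xi,\xi'$ are independent with densities $\Phi_\alpha,\Phi_{\alpha'}$ on $V,V'$. According to (5.1),

$$\xi=y\otimes Z+y\otimes E+y\otimes\Gamma+\bar y\otimes D,\tag{5.13}$$

where the four parts are as follows.

- $D$ is standard Gaussian in $\mathcal D$, and it determines $L$.
- $Z\in z\odot\mathbb R^n$ has $|Z|\le\eta$.
- $E=B-\beta R$. It has trace zero, and $\|E\|=\tilde O(n^{1/4})$.
- Given $L$, the matrix $\Gamma$ is standard Gaussian in $\mathcal W=(e\odot\hat L)\oplus\mathbb R(I-P_G)$, where $e$ is a unit normal to $L$ in $\hat L$.

By Hölder's inequality it suffices to prove

$$\mathbb Ee^{16\langle\zeta,\zeta'\rangle}\le e^{o(T)}\tag{5.14}$$

for each summand $\zeta$ of $\xi$ in (5.13) and each summand $\zeta'$ of $\xi'$.

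If $Z$ or $Z'$ is involved, (5.14) follows from $\eta\le n^{-2}$. If both summands are Gaussian, the expectation given $L,L'$ is $\prod(1-256t_j^2)^{-1/2}$, where the $t_j$ are cosines between subspaces of $V$ and $V'$. Then (5.12) applies.

Suppose $\zeta=y\otimes E$ and $\zeta'$ is Gaussian. Integrating over $\zeta'$ gives $\exp(128|P\zeta|^2)$, where $P$ projects on the subspace carrying $\zeta'$. For $y'\otimes\mathcal W'$, the relation $\operatorname{tr}E=0$ gives $|\operatorname{tr}E(I-P_{G'})|\le(k+3)\|E\|$, and so

$$|P\zeta|^2\le\sigma^2\Big(1+\frac{(k+3)^2}{n-k-3}\Big)\|E\|^2=\sigma^2\tilde O(n^{1/2})=o(T).$$

For $\bar y'\otimes\mathcal D'$, write $E=\tilde B-\beta I$, where $\tilde B=B+\beta(P_L+P_z)=P_G\tilde BP_G$. By (5.2), (5.8) and (5.9),

$$|P\zeta|\le|P_{G'}Ez'|\le\|P_{G'}P_G\|\,\|\tilde B\|\,|P_Gz'|+\beta=\tilde O(n^{-1/30}).$$

The cases with $\alpha$ and $\alpha'$ interchanged are the same.

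Only the pair $y\otimes E$, $y'\otimes E'$ is left, for which $16\langle\zeta,\zeta'\rangle=8\sigma\operatorname{tr}EE'$. Since $\operatorname{tr}\tilde B=n\beta$, formulas (5.2) and (5.9) give

$$\operatorname{tr}EE'=\operatorname{tr}\tilde B\tilde B'-n\beta\beta'=\operatorname{tr}BB'-n\beta\beta'+\tilde O(1).$$

Condition on $L,L'$ and on the spectra of $B,B'$, and let $b,b'$ be their mean eigenvalues on $L,L'$. The two matrices are then independently and uniformly rotated within $L$ and $L'$. By (5.10), the conditional mean of $\operatorname{tr}BB'-n\beta\beta'$ is

$$bb'\Big(s(L,L')-\frac{n(k+1)^2}{(n-k-2)^2}\Big)=\tilde O(n^{5/12}).$$

This is the cancellation for which $\omega_\alpha$ was introduced.

As a function of either rotation, $\operatorname{tr}BB'$ is Lipschitz in the Frobenius norm with constant at most $2\|B\|\|B'\|s(L,L')^{1/2}=\tilde O(n^{1/2})$. A centered $\ell$-Lipschitz function $g$ on $SO(j)\times SO(j)$ satisfies $\mathbb Ee^{tg}\le e^{Ct^2\ell^2/j}$ [9, Chapter 5]. Taking $j=k+1$, we conclude that

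$$\log\mathbb Ee^{8\sigma\operatorname{tr}EE'}\le|\sigma|\,\tilde O(n^{5/12})+\sigma^2\tilde O(n^{1/2})=o(T).$$

This completes (5.14), and with it (5.7). ∎

**Proof of Theorem 4.** Let $W=\int\Psi_\alpha\,d\alpha$, the integral being taken for the uniform probability measure on pairs of unit vectors. By (5.4), $\mathbb EW=1-o(1)$. We show that $\mathbb EW^2\le1+o(1)$.

For independent uniform $\alpha,\alpha'$, the overlaps $\rho,\sigma$ have a density

$$g\le n(1-\rho^2)^{(n-3)/2}(1-\sigma^2)^{(m-3)/2}.$$

Define $\mu>0$ by $\mu^2=\min(1-\rho^2,1-\sigma^2)$. Since $1-\sigma^2\rho^2\ge\max(1-\rho^2,1-\sigma^2)$, we have

$$gh\le n\mu^{m-6}.\tag{5.15}$$

Fix $\delta>0$ with $\frac14-\delta>\frac14(1-\varepsilon)^2$, and split the integral for $\mathbb EW^2$ into three parts.

First let $\mu\le n^{-1/4+\delta}$. By (5.5), (5.15) and Proposition 3(a), this part is at most

$$\exp\Big(\big(\tfrac14(1-\varepsilon)^2-\tfrac14+\delta+o(1)\big)\,n\log n\Big)=o(1).$$

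Next let $\mu>n^{-1/4+\delta}$ and $\max(|\rho|,|\sigma|)>n^{-1/5}$. Then $a\le n\mu^2/8$. By (5.6), Proposition 5(b) and (5.15), the integrand is at most

$$n\exp\big(-\tfrac12(m-6)(1-\mu^2)+\tilde O(n^{1/2}\mu^{-2})\big).$$

The exponent is at most $-cn+\tilde O(n^{1-2\delta})$ when $\mu\le\frac12$, and at most $-cn^{3/5}+\tilde O(n^{1/2})$ otherwise. This part is also $o(1)$.

Finally let $|\rho|,|\sigma|\le n^{-1/5}$. The integral of $e^{T/4}$ against $g$ is bounded in $n$. Proposition 7 and Jensen's inequality therefore bound this part by $1+o(1)$.

It follows that

$$\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge1-o(1),$$

uniformly in $\eta$. When $W>0$, some pair $(y,z)$ satisfies $|A(y)z|\le\eta$ and the second condition in (5.3). For fixed $n$, the events that such a pair exists decrease as $\eta\downarrow0$, because $r$ does not depend on $\eta$. Their intersection thus has probability $1-o(1)$.

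On that intersection, compactness provides unit vectors $y,z$ with

$$A(y)z=0,\qquad A(y)+rJ_\alpha^TJ_\alpha\succeq r^{-1}I .$$

As $\ker J(z)\subset\ker J_\alpha$, the pair $(y,z)$ is a definite fold. ∎

By the reduction in Section 2, Theorems 3 and 4 prove Theorem 2 and its corollary.
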